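# How Short Can a Batch Be? Truthful Auctions for Reusable Cloud Resources under Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch auction collects cloud jobs for one interval and then accepts or rejects each of them irrevocably. We study how its welfare depends on $K$, the longest job window measured in batch intervals. Bids lie in $[1,\Lambda]$ and arrive as a stationary Poisson process with known rates. The rates, the demands and the number of resources are arbitrary.

For single-container jobs that start when their batch closes and run without interruption, the optimal competitive ratio is $\Theta(\log K)$ for bounded $\Lambda$, and $\Theta(\log^2K/\log\log K)$ for $\Lambda=K^{\Theta(1)}$. For two-container chains without slack it is $\Theta(K)$, even with equal bids. For arbitrary container graphs with at most $J$ schedules per job, we obtain ratio $O((\varepsilon^{-1}\log K+\log J)\log 2\Lambda)$, provided that the auction, but not the benchmark, may postpone a job by an $\varepsilon$ fraction of its window.

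Our auctions are truthful in the bidding price. They do not run in polynomial time. The lower bounds hold without incentive or computational restrictions.

## I. Introduction

A cloud provider sells the same resources again and again. Accepting a long job restricts which jobs can be served for a long time, and the provider must usually answer before it has seen those jobs.

Ma, Zhou and Li [1] proposed to answer bids in batches, so that each decision uses more information. Their simulations, with Poisson arrivals, show a gain from batching. Their competitive ratio, however, assumes small demands and does not involve the batch interval $\theta$. They leave the choice of $\theta$ open.

We ask how long a batch must be to guarantee a given fraction of the optimal welfare. Let $K$ be the longest job window divided by $\theta$. Solving every $K$-th batch optimally gives ratio $K$. Known bounds for general constraints grow with the number of possible bids [9], [10]. We seek bounds that hold however thick the market is and however the jobs conflict.

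Throughout, arrivals are stationary Poisson with known rates, and bids lie in $[1,\Lambda]$.

**First**, consider single-container jobs that run without interruption from the end of their batch. We give truthful auctions with ratio
$$O\Big(\log K\cdot\min\Big\{\log 2\Lambda,\ \frac{\log (K\Lambda)}{\log\log K}\Big\}\Big),$$
and we prove the lower bound
$$\Omega\Big(\log K\cdot\Big(1+\frac{\log\min\{\Lambda,K\}}{\log\log K}\Big)\Big).$$
These match when $\Lambda=O(1)$ and when $\Lambda=K^{\Theta(1)}$. For all $\Lambda\le K^{O(1)}$ they differ by at most a factor $O(\log\log K)$.

**Second**, we determine the effect of adding a container. Two containers in a chain without slack raise the optimal ratio to $\Theta(K)$. If the auction may postpone each job by a fixed fraction of its window while the benchmark may not, the ratio falls to $O(\log(KJ)\log 2\Lambda)$ for any container graph with at most $J$ schedules.

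The auction follows a random plan derived from the optimum of an imaginary market. A commitment can damage the plan by betting on rare future bids. We show that the part of a commitment that is too costly in this sense can be supplied by a single batch. We apply this observation at several sampling densities, and so combine batch decisions and one-by-one decisions over all job lengths in one run. The number of length scales then enters the ratio additively.

Sec. II reviews related work and Sec. III gives the model. Sec. IV describes the auction and Sec. V analyzes it. Sec. VI proves the lower bounds, and Sec. VII concludes.

## II. Related Work

Azar *et al.* [2] and Chen *et al.* [3] study delayed commitment on machines under adversarial arrivals. Babaioff *et al.* [4] design cloud mechanisms for homogeneous nodes, and Chawla *et al.* [5] price intervals and paths. All of these use the structure of the resource constraint.

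On batching, Feng and Niazadeh [6] find the optimal ratio for multi-stage bipartite allocation. Xu *et al.* [7] study regret in batched online linear programming. Resources are not reused in these models.

For arbitrary downward-closed constraints on $n$ elements, Babaioff *et al.* [8] prove an $\Omega(\log n/\log\log n)$ lower bound, and Rubinstein [9] gives $O(\log n)$ for binary values. Rubinstein and Singla [10] obtain $O(\log n)$ for general values in random order, and $\tilde\Omega(\log^2 n)$ in adversarial order. Zhang [11] shows that the former is tight. Our upper bounds contain no $n$.

We borrow several ideas. Committing to absent bids appears in [9]. Lemma 2 adapts the resampling proof, by Mossel *et al.* [13], of the spread lemma of Alweiss *et al.* [12]. The counting step in Theorem 5 is the minimal-fragment argument of Park and Pham [14]. Theorem 7 adapts the groups of [8] and the layers of [10].

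## III. The Auction Model

Time is divided into slots of length $\theta$, and $K\ge16$. There are finitely many resources, each with a fixed capacity in every slot.

A *job* has a window length $\ell\in\{1,\dots,K\}$ and a set of at most $J$ valid schedules. A schedule gives the job's nonnegative demand for each resource in each slot of the window. As in the compact exponential formulation of [1], the container graph and the deadline only determine this set. For example, $N$ non-preemptive containers give $J\le K^N$. A *single-container job* has one schedule, with the same demand vector in all $\ell$ slots.

A *type* is a job together with a value in $[1,\Lambda]$. There are finitely many types. In each batch, the number of bids of type $u$ is Poisson with known mean $\lambda_u$, independently across types and batches.

The bids of batch $t$ have windows starting at slot $t$. They must be accepted or rejected, and the winners scheduled, before batch $t+1$ is seen.

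Welfare is the total value of the accepted jobs. Let $\mathrm{OPT}(H)$ be the offline optimum over $H$ batches. An auction is *$\rho$-competitive* if, on every instance,
$$\limsup_{H\to\infty}\frac{\mathbb E\,\mathrm{OPT}(H)}H\le\rho\,\liminf_{H\to\infty}\frac{\mathbb E\,\mathrm{ALG}(H)}H .$$

As in [1], only the value is private. An auction is *truthful* if bidding one's value is a dominant strategy for every outcome of its random choices.

## IV. The Batch Auction

### A. The Batch Algorithm

We divide time into epochs and turn each epoch into the following object.

**Definition 1.** A *staged market* with parameter $q\le1/2$ has these parts.

1. A finite set of *requests* is partitioned into *stages*. Request $e$ is present independently with probability $p_e\in(0,1)$. Let $X$ be the set of present requests.
2. Each request has finitely many *options*. A downward-closed family $\mathcal F$ lists the feasible sets of options. Each feasible set has at most one option per request.
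3. Each stage $v$ has an *opening* $W_v$. It contains each option $o$ of each request $e\in v$ with probability $w_o\in[qp_e,1)$. These events are independent of one another and of $X$.
4. Openings and requests are examined in a fixed order, and each stage's opening precedes its requests. Stages may interleave arbitrarily.

At an opening we may accept any options in $W_v$. At a present request we may accept one of its options. The accepted set must lie in $\mathcal F$.

We also colour the stages with $\kappa$ colours, so that any union of feasible sets from distinct stages of one colour is feasible.

In both constructions below, a request is a triple (job, slot, label), and its options are the job's schedules. Each bid draws a uniform label from $\{1,\dots,m\}$, where $m$ is large. If several bids match the same request or opening option, a random one represents it.

*Single-container jobs.* A job has level $c$ if $2^{c+1}-1\le\ell\le2^{c+2}-2$. Let $h$ be the level of length $K$. An epoch has $5\cdot2^h$ slots. The stages are the nodes of a complete binary tree of height $h$, and a node of level $c$ owns the corresponding interval of $5\cdot 2^c$ slots.

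Number the slots of that interval from $1$. The node's requests come from the level-$c$ bids in slots $2,\dots,2^c+1$. Its opening comes from the level-$c$ bids in slot $1$, each of which draws one of those $2^c$ slots as a nominal name. Every winner starts in its actual arrival slot, and so finishes inside the node's interval.

A set is feasible if, along every root-to-leaf path, its jobs fit together in one slot. Colours are levels. Thus $q=1/K$ and $\kappa=h+1$.

*Container graphs with tolerance $\varepsilon\in(0,1]$.* An epoch has $K$ slots for admission followed by $K$ slots without admission. A job has level $c$ if $2^c\le\ell<2^{c+1}$. For each level, cut the admission slots into cells of length $\delta_c=\max\{1,\lfloor\varepsilon2^c\rfloor\}$, the last possibly shorter. Each cell is a stage.

Split the bids into two streams by fair coins. The first stream supplies the requests. A cell's opening comes from the second-stream level-$c$ bids in its first slot. Each of these draws a uniform slot of the cell and a uniform schedule. If accepted, it runs as though it had arrived in that slot, a postponement of at most $\varepsilon\ell$.

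Feasibility is given by the capacities, and $q=1/(KJ)$. The jobs of a cell finish within $\delta_c+2^{c+1}\le(1+4/\varepsilon)\delta_c$ slots of its start. We therefore colour a cell by its level and its index modulo $\lceil1+4/\varepsilon\rceil$. This gives $\kappa=O(\varepsilon^{-1}\log K)$.

In both constructions, independence follows from Poisson splitting. The bound $w_o\ge qp_e$ follows from $1-e^{-qz}\ge q(1-e^{-z})$.

> **Algorithm 1: $A_{\rm batch}$, in each epoch**
> 1. Draw $j$ uniformly from $\{0,\dots,\lfloor\log_2\Lambda\rfloor\}$ and post the price $2^j$.
> 2. Discard lower bids. Form the staged market of the remaining bids, ignoring their values.
> 3. With probability $1/2$, draw a uniform colour and accept a largest feasible subset of every opening of that colour. Otherwise run $A_{\rm sub}$.
> 4. Charge each winner $2^j$.

### B. The Sub-algorithm

Put $a=\ln(8/q)$, and let $L=2^n$ be the least power of two with
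$$L\ge16e^{16}a/\ln a .$$
Then $L=O(a/\ln a)$ and $nL=O(a)$. For a set $B$ of options, write $w^B=\prod_{o\in B}w_o$. Write $p^B$ for the product of $p_e$ over the requests of $B$.

**Resampling.** Let $B$ be a random set of options of stage $v$, with law $\mu$. Let $W$ be independent of $B$ and distributed as $W_v$. Given $Z=B\cup W$, draw $B'$ afresh from the conditional law of $B$ given $Z$. We call $B'$ the *replica* and $B\cap B'$ the *core*.

**The plan.** The plan is an imaginary experiment that gradually reveals a set $T$. Draw $X$, and let $S$ be a largest feasible set of options of present requests. Independently, give each stage a *mode*:

- *sequential*, with probability $1/2$;
- *mode $i$*, with probability $2^{i-n}/(2n)$, for each $i=1,\dots,n$;
- *idle*, with the remaining probability.

When stage $v$ opens, the *history* consists of the modes of the stages opened earlier and the part of $T$ revealed so far. Let $S_0$ be the part of $S$ in $v$. For $i=0,\dots,n$, using fresh randomness, define:

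- $\mu_i$, the law of $S_i$ given the history;
- $F_i$, the core of $S_i$ with respect to $\mu_i$;
- $S_{i+1}$, which keeps each option of $F_i$ independently with probability $1/2$.

In mode $i$, the stage's part of $T$ is $T_v=S_i$, revealed at the opening. In sequential mode it is $T_v=F_n$, revealed request by request in the market's order. In idle mode it is empty.

Let $\omega$ denote all the modes. For a request $e$ of a sequential stage, put
$$y_e=\Pr[\,T\text{ contains an option of }e\mid\omega,\ \text{the part of }T\text{ revealed before }e\,].$$
Set $y_e=0$ if the conditioning event is impossible. Call $e$ *scarce* if $y_e>p_e$, and let $\Gamma=\Gamma(\omega,T)$ be the set of scarce requests.

> **Algorithm 2: $A_{\rm sub}$**
> 1. Draw $\omega$ and start with $T=\varnothing$.
> 2. At an opening in mode $i$, draw $B\sim\mu_i$ and form its replica $B'$ using the real opening $W_v$. Add $B'$ to $T$ and accept $B'\cap W_v$.
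> 3. At a present, non-scarce request $e$ of a sequential stage, with probability $y_e/p_e$ add an option of $e$ to $T$ and accept it.
> 4. At a scarce request $e$, present or not, with probability $y_e$ add an option of $e$ to $T$. Accept nothing.
>
> In steps 3 and 4, the option is drawn from its conditional law in the plan.

All these laws are finite and are determined by the known rates.

## V. Analysis of the Auction

### A. Truthfulness

**Theorem 1.** $A_{\rm batch}$ is truthful.

*Proof.* Fix the random choices and the other bids. A bid below $2^j$ loses. All bids of at least $2^j$ lead to the same outcome, and a winner pays $2^j$. So the bidder either cannot win or faces a fixed price. ∎

### B. Feasibility

**Theorem 2.** The pair $(\omega,T)$ built by $A_{\rm sub}$ has the same law as in the plan. The auction $A_{\rm batch}$ never exceeds a capacity.

*Proof.* We use induction along the market's order. Each real opening or request is independent of everything examined before it.

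In step 2, the replica has law $\mu_i$. In the plan, the modes of stages not yet opened are independent of $S$ and the history, so conditioning on all of $\omega$ does not change $\mu_i$. In steps 3 and 4, an option of $e$ is added with total probability $y_e$. Hence the laws agree.

In the plan $T\subseteq S$, so $T\in\mathcal F$. The accepted options form a subset of $T$. The colour branch is feasible by the definition of colours.

In the tree construction, the jobs running in one slot belong to the nodes of one path. In the other construction, $\mathcal F$ describes the capacities directly. In both, all jobs finish within their epoch. ∎

### C. Competitive Ratio

We first compare the staged market with the benchmark.

**Lemma 1.** Give the types any nonnegative weights. For large $m$, the long-run offline weight per slot is at most $10$ times the expected optimum on $X$, divided by the epoch length.

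*Proof.* As $m\to\infty$, the expected number of bids that share a request tends to zero. It therefore suffices to prove the bound with $5$ in place of $10$ when duplicates are kept.

For single-container jobs, cover the time axis by binary trees whose level-$c$ nodes are aligned blocks of $2^c$ slots. Assign each level-$c$ bid to the first level-$c$ block that starts at or after its arrival. Since $\ell\ge2^{c+1}-1$, the job would run throughout that block.

The jobs that an offline solution assigns to one path all run in the slot of its leaf, so they fit together. Each node receives the level-$c$ arrivals of $2^c$ batches, independently of the other nodes. This is the law of the staged market. A tree covers $2^h$ slots, which is one fifth of an epoch.

For container graphs, cut the offline solution into groups of $K$ consecutive batches. Keeping only the first stream retains half its expected weight, and an epoch has $2K$ slots. ∎

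Next we show that an opening supplies what the core omits, and that the core has a short description.

**Lemma 2.** Let $F=B\cap B'$ be the core of $B\sim\mu$, and let $Q$ be the law of a uniformly random subset of $B$. Then
$$\mathbb E|B'\cap W|\ge\mathbb E|B\setminus F|,\qquad \mathbb E\ln\frac{w^F}{Q(F)}\le\ln4\cdot\mathbb E|B| .$$

*Proof.* The pair $(B,B')$ is exchangeable, and $B'\setminus B\subseteq W$. This gives the first inequality.

Put $D(z)=\sum_{b\subseteq z}\mu(b)/w^b$. Then $\Pr[Z=z]=D(z)\Pr[W=z]$. Hence $\mathbb E\ln D(Z)$ is a relative entropy and is nonnegative. Also, for $b\subseteq Z$,
$$\Pr[B'=b\mid Z]=\frac{\mu(b)}{w^bD(Z)}.$$
So every $f\ge0$ satisfies
$$\mathbb E[D(Z)f(B,B')]=\sum_{b,b'}\mu(b)\mu(b')\frac{f(b,b')}{w^{b\cap b'}}.$$

Take $f(b,b')=w^{b\cap b'}2^{-|b|-|b'|}/Q(b\cap b')$. For fixed $b$ and $s\subseteq b$, the sum of $\mu(b')2^{-|b'|}$ over all $b'$ with $b\cap b'=s$ is at most $Q(s)$. The right side is therefore at most $1$. Jensen's inequality gives $\mathbb E\ln f(B,B')\le0$, which is the second inequality. ∎

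The following lemma bounds the loss at scarce requests. We state it generally because we use it twice. When a set of options is compared with a set of requests, each option stands for its request.

**Lemma 3.** Consider a plan with the following properties.

- $\omega$ is independent of $X$. It determines which requests are sequential and the order in which $T$ is revealed.
- $S$ is a feasible set of options of present requests.
- Given $(\omega,X,S)$, a set $A$ keeps the options of $S$ independently, with probability $1/L$ for those of sequential requests.
- $T\subseteq A$ and $T\subseteq C\subseteq S$, where $C$ and $T$ agree on sequential requests.

Let $Q(\omega,\cdot,\cdot)\ge0$ be supported on feasible sets, with $\mathbb E_\omega\sum_{C',T'}Q(\omega,C',T')\le1$. Put $\Phi=\mathbb E\ln\big(p^C/Q(\omega,C,T)\big)$. Then
$$\mathbb E|T\cap\Gamma|\le\frac{\mathbb E|A|}{16}+\frac{\Phi}{256a}.$$

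*Proof.* Write $p(\Gamma)=\sum_{e\in\Gamma}p_e$. Whether $e$ is scarce is known before $e$ is revealed. Hence
$$\mathbb E\,p(\Gamma)\le\mathbb E\sum_{e\in\Gamma}y_e=\mathbb E|T\cap\Gamma|\le\mathbb E|A|.\tag{1}$$

*Few scarce requests are present.* Fix $\omega,C',T'$ and put $\Gamma'=\Gamma(\omega,T')$. The event $C'\subseteq X$ has probability $p^{C'}$. It is independent of $Y'=|(X\cap\Gamma')\setminus C'|$, and $\mathbb E\,a^{Y'}\le e^{a\,p(\Gamma')}$. Therefore
$$\mathbb E\sum_{C',T'}\frac{Q(\omega,C',T')}{p^{C'}}\,\mathbf 1[C'\subseteq X]\,a^{Y'}e^{-a\,p(\Gamma')}\le1 .$$
Keep only the term $(C,T)$, and apply Jensen's inequality and (1). This gives
$$\ln a\cdot\mathbb E|(X\cap\Gamma)\setminus C|\le a\,\mathbb E|A|+\Phi .$$
Since $|C\cap\Gamma|=|T\cap\Gamma|\le|A|$ and $\ln a\le a$,
$$\ln a\cdot\mathbb E|S\cap\Gamma|\le2a\,\mathbb E|A|+\Phi.\tag{2}$$

*The sample meets few of them.* Fix $(\omega,X,S)$. Let $T'$ keep each option of $A$ by an independent fair coin, and put $\Gamma'=\Gamma(\omega,T')$. Expose $A$ and $T'$ in the revealing order. Membership of a request in $\Gamma'$ is determined before its own coins are exposed. Since $1+e^{16}/L\le\exp(e^{16}/L)$,
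$$\mathbb E\sum_{T'\subseteq A}2^{-|A|}\exp\Big(16|A\cap\Gamma'|-\frac{e^{16}}L|S\cap\Gamma'|\Big)\le1 .$$
Keep only the term $T'=T$ and apply Jensen's inequality:
$$16\,\mathbb E|A\cap\Gamma|\le\ln2\cdot\mathbb E|A|+\frac{e^{16}}L\,\mathbb E|S\cap\Gamma| .$$
We have $e^{16}/L\le\ln a/(16a)$. By (2), the right side is at most $(\ln2+\frac18)\mathbb E|A|+\Phi/(16a)$. The lemma follows because $T\subseteq A$. ∎

Let $k$ be the expected size of a largest feasible set on $X$. Let $g_v$ be the expected size of a largest feasible subset of $W_v$.

**Theorem 3.** In every staged market with $\sum_vg_v\le k/2$, algorithm $A_{\rm sub}$ accepts at least $k/(8nL)=\Omega(k/\log(1/q))$ options in expectation.

*Proof.* Condition on the history at the opening of $v$, and put $r_i(v)=2^i\,\mathbb E|S_i|$. Then
$$r_{i+1}=2^i\,\mathbb E|F_i|,\qquad r_i-r_{i+1}=2^i\,\mathbb E|S_i\setminus F_i| .$$
The replica of $S_0$ is feasible, so Lemma 2 gives $r_0-r_1\le g_v$. Since $\mathbb E\sum_vr_0(v)=k$,
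$$\mathbb E\sum_vr_1(v)\ge k/2.\tag{3}$$

*Gain at openings.* The mode of $v$ is independent of the history. In mode $i$, Lemma 2 shows that step 2 accepts at least $2^{-i}(r_i-r_{i+1})$ options in expectation. Summing over modes and stages, the gain at openings is at least
$$\frac1{2nL}\,\mathbb E\sum_v\big(r_1(v)-r_{n+1}(v)\big).\tag{4}$$

*Gain at requests.* Toss the halving coins in advance for every option of $S$. Let $A_v$ consist of the options of $S$ in $v$ that pass the first $i$ coins in mode $i$, or the first $n$ coins in sequential mode. Let it be empty in idle mode. Then $A=\bigcup_vA_v$ contains $T$, and
$$\mathbb E|A|=k\Big(\frac1{2L}+\sum_{i=1}^n\frac{2^{i-n}}{2n}\,2^{-i}\Big)=\frac kL .$$

Let $Q_i$ be the law that Lemma 2 associates with $\mu_i$. Define $C_v$, and a factor of $Q$, for each stage as follows.

| Mode | $C_v$ | Factor |
|---|---|---|
| $i$ | $F_{i-1}$ | $Q_{i-1}(C_v)\,2^{-\lvert C_v\rvert}\,\mathbf 1[T_v\subseteq C_v]$ |
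| sequential | $F_n$ | $Q_n(C_v)\,\mathbf 1[T_v=C_v]$ |
| idle | $\varnothing$ | $\mathbf 1[C_v=T_v=\varnothing]$ |

Let $Q(\omega,C,T)$ be the product of the factors. Set it to zero if $C$ is infeasible or some history is impossible.

The history of a stage depends only on stages opened earlier. Summing out the stages in reverse order of opening thus gives $\sum_{C,T}Q\le1$.

By Lemma 2 and $p^{C_v}\le q^{-|C_v|}w^{C_v}$, a stage in mode $i$ contributes at most $a\,\mathbb E|S_{i-1}|\le2a\,\mathbb E|A_v|$ to $\Phi$, conditionally on its history and mode. A sequential stage contributes at most $a\,\mathbb E|A_v|$. Hence $\Phi\le2ak/L$, and Lemma 3 gives $\mathbb E|T\cap\Gamma|\le9k/(128L)$.

Step 3 accepts every option of $T$ at a non-scarce sequential request. Its gain is therefore at least
$$\frac1{2L}\,\mathbb E\sum_vr_{n+1}(v)-\frac{9k}{128L}.\tag{5}$$

If $\mathbb E\sum_vr_{n+1}(v)\ge k/4$, then (5) is at least $7k/(128L)\ge k/(8nL)$. Otherwise (3) shows that (4) is at least $k/(8nL)$. ∎

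**Theorem 4.** $A_{\rm batch}$ has competitive ratio

(a) $O(\log K\cdot\log2\Lambda)$ for single-container jobs, with no postponement;

(b) $O((\varepsilon^{-1}\log K+\log J)\log2\Lambda)$ for arbitrary jobs with at most $J$ schedules, when it may postpone a job by $\varepsilon\ell$ slots and the benchmark may not.

*Proof.* Let $k_j$ be the value of $k$ at price $2^j$. The colour branch accepts $\sum_vg_v/\kappa$ options in expectation. So either it accepts at least $k_j/(2\kappa)$, or Theorem 3 applies. The expected welfare per epoch is therefore
$$\Omega\Big(\frac{\sum_j2^jk_j}{(\kappa+a)\log2\Lambda}\Big).$$
Split the offline solution into the value classes $[2^j,2^{j+1})$. By Lemma 1, its long-run welfare per epoch length is at most $20\sum_j2^jk_j$. Now substitute $\kappa$ and $q$ from Sec. IV-A. ∎

When the bids are widely spread, a different plan saves a factor $\log\log K$.

**Theorem 5.** For single-container jobs there is a truthful auction with ratio $O(\log K\cdot\log(K\Lambda)/\log\log K)$.

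*Proof.* Use the tree construction, and include in each request its value class $j\in\{0,\dots,b-1\}$, where $b=\lfloor\log_2\Lambda\rfloor+1$. Give a class-$j$ request weight $2^j$, and write $\pi(\cdot)$ for total weight. Let $W$ be the union of the openings. Subscripts on $X$ and $W$ now select classes. Define
$$G_j=\max\{4\pi(U)+\pi(V)/L:\ U\subseteq W_{<j},\ V\subseteq X_{\ge j},\ U\cup V\in\mathcal F\}.$$
Writing $\mathrm{opt}$ for the maximum feasible weight, we have $G_0=\mathrm{opt}(X)/L$ and $G_b=4\,\mathrm{opt}(W)$.

*A plan for class $j$.* All class-$j$ requests are sequential, and $\omega=(W,X_{>j})$. This is independent of $X_j$. For a set $P$ of class-$j$ requests, put
$$\psi(P)=\max\{4\pi(U)+\pi(V)/L:\ U\subseteq W_{<j},\ V\subseteq X_{>j},\ P\cup U\cup V\in\mathcal F\},$$
with $\psi(P)=-\infty$ if $P$ is infeasible. The function $\psi$ is nonincreasing and does not depend on $W_j$.

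Let $S\subseteq X_j$ maximize $2^j|S|/L+\psi(S)$. The maximum equals $G_j$. Let $A$ keep each member of $S$ independently with probability $1/L$.

Let $\chi(Z)$ maximize $2^{j+1}|P|+\psi(P)$ over $P\subseteq Z$, with ties broken by a fixed order on sets. Put
$$P=\chi(A\cup W_j),\qquad C=T=P\setminus W_j,\qquad U=P\cap W_j .$$
Comparing $P$ with $A$ gives
$$\mathbb E[2^{j+1}|P|+\psi(P)]\ge\mathbb E\,G_j+2^j\,\mathbb E|A|.$$
Also $G_{j+1}\ge2^{j+2}|U|+\psi(P)$. Hence
$$\mathbb E[G_j-G_{j+1}]\le2^j\,\mathbb E\big[2|T|-|A|-2|U|\big].\tag{6}$$

*Applying Lemma 3.* If $T'\cap W_j=\varnothing$ and $T'\subseteq\chi(T'\cup W_j)$, set
$$Q(\omega,T',T')=w^{T'}2^{-|\chi(T'\cup W_j)|}.$$
Set $Q=0$ in all other cases. For disjoint $z$ and $T'$ we have $\Pr[W_j=z]\,w^{T'}\le\Pr[W_j=z\cup T']$. Therefore
$$\mathbb E\sum_{T'}Q(\omega,T',T')\le\mathbb E\sum_{T'\subseteq\chi(W_j)}2^{-|\chi(W_j)|}=1.$$
Since $P\subseteq T\cup W_j\subseteq A\cup W_j$, we have $\chi(T\cup W_j)=P$. It follows that $\Phi\le a\,\mathbb E|P|$.

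Simulate $\omega$, and follow this plan using steps 3 and 4 of Algorithm 2. As in Theorem 2, this reproduces the law of $T$ and is feasible. By Lemma 3, the expected number $\gamma_j$ of accepted requests satisfies
$$\gamma_j\ge\mathbb E\Big[|T|-\frac{|A|}{16}-\frac{|T|+|U|}{256}\Big]\ge\frac14\,\mathbb E\big[2|T|-|A|-2|U|\big].$$
Summing (6) over $j$ yields
$$\mathbb E\,\mathrm{opt}(X)\le4L\Big(\mathbb E\,\mathrm{opt}(W)+\sum_j2^j\gamma_j\Big).\tag{7}$$

*The auction.* In each epoch, choose one of two branches with equal probability.

In the first, draw $j$ uniformly and post the price $2^j$. For each job, randomly thin the bids that meet the price down to that job's class-$j$ rate, without looking further at their values. Follow the class-$j$ plan and charge $2^j$. This is truthful as in Theorem 1, and its welfare is at least $\sum_j2^j\gamma_j/b$.

In the second, draw a uniform level. At every node of that level, run the Vickrey–Clarke–Groves (VCG) auction on that level's bids in the node's first slot. This is truthful, and its welfare is at least $\mathbb E\,\mathrm{opt}(W)/(h+1)$.

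By (7) and Lemma 1, the ratio is $O(L(b+h+1))$. ∎

### D. Setting the Batch Interval

Let $\ell_{\max}=K\theta$ be the longest window in real time. Consider single-container jobs with bids within a constant factor of each other, and a large target ratio $\rho$. Theorem 4(a) and Theorem 6 below show that the shortest interval that guarantees this ratio is
$$\theta=\ell_{\max}\,2^{-\Theta(\rho)}.$$
This does not depend on the arrival rates or on the number of resources. For two-container chains without slack, the shortest such interval is $\Theta(\ell_{\max}/\rho)$.

## VI. Limits on Performance

The bounds here apply to all randomized algorithms that know the rates. To make two types *conflict*, we add a resource of capacity one that both require in full.

**Theorem 6.** Suppose all bids equal $1$.

(a) For single-container jobs, every algorithm has worst-case ratio at least $(\log_2K)/6$.

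(b) For two-container chains with one valid schedule, every algorithm has worst-case ratio at least $(K-1)/4$.

Conversely, a truthful auction achieves ratio $K$ for all jobs and all bids.

*Proof.* For the last claim, run VCG on every $K$-th batch. The offline welfare is at most the sum of the optima of the individual batches.

Both lower bounds use types defined level by level. A type consists of a *name* in $\{1,\dots,8K^4\}$ and a *list* of at most $K^2$ types of lower levels. It conflicts with every lower-level type outside its list. Every type has rate $1/(2K^3)$.

Fix a level, a list and a batch. The number of names that appear is binomial with mean at least $2K$. By Chebyshev's inequality, it is at least $K$ with probability at least $1/2$.

(a) Use levels $c=0,\dots,\lfloor\log_2K\rfloor$. A level-$c$ job has length $2^c$. A further resource allows at most $2^c$ such jobs at once.

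Offline, process the levels upward. For each aligned block of $2^c$ slots, list the types of the lower-level jobs already chosen in it. There are at most $c2^c\le K^2$ of them. With probability at least $1/2$, the block's first batch has $2^c$ level-$c$ jobs with this list and distinct names. Accept them. Each level earns at least $1/2$ per slot.

Online, call an accepted job *exceptional* if, when it starts, a higher-level job from an earlier batch is running. Its type must be on that job's list. At most $2K$ jobs run at once. So the expected number of exceptional jobs per batch is at most $2K\cdot K^2/(2K^3)=1$.

Spread the value of every other accepted job evenly over the second half of its run, or over its only slot if it has level $0$. A lower-level job running in that second half started strictly later than this job, and is therefore exceptional. So only one level charges any given slot, and it charges at most $2$. The algorithm earns at most $3$ per slot.

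(b) Use levels $c=1,\dots,K-1$. The first container of a level-$c$ job runs for $c$ slots and uses no contested resource. The second runs for one slot and has the conflicts above. At most one second container per level fits in a slot.

Fix a slot $s$. Its level-$c$ candidates arrive in batch $s-c$. Working upward, the offline solution obtains each level with probability at least $1/2$.

Online, higher levels arrive first. After one job is accepted for $s$, every later job for $s$ must be on its list. The expected number of such arrivals is at most $K^2/(2K^3)\le1$. So the algorithm earns at most $2$ per slot. ∎

**Theorem 7.** For single-container jobs with bids in $[1,\Lambda]$, every algorithm has worst-case ratio
$$\Omega\big(\log K\cdot\log\min\{2\Lambda,K\}/\log\log K\big).$$

*Proof.* We may assume that $K$ is large. Put
$$\ell_0=\lceil\sqrt K\rceil,\qquad x=\lceil\ln^2K\rceil,\qquad M=\min\{\lfloor\log_2\Lambda\rfloor+1,\ \lfloor\log_2(K/\ell_0)\rfloor\}.$$
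For $c=1,\dots,M$, let $\ell_c=2^c\ell_0$ and $s_c=4^cs$. The integer $s$ will tend to infinity, and $o(1)$ refers to this limit. A level-$c$ job has length $\ell_c$ and value $\ell_c/s_c$. After a common rescaling, the values lie in $[1,\Lambda]$.

A level-$c$ *group* consists of an index in $\{1,\dots,(2x)^{s_c}\}$ and, if $c>1$, an ordered pair of level-$(c-1)$ groups, its children. By induction there are at most $(2x)^{2s_c}$ groups of level $c$.

Each group has $s_c$ types, each of rate $1/(x\ell_c)$. Two jobs conflict unless they are different types of one group, or the group of one is a proper descendant of the group of the other.

*Offline.* Process aligned blocks of $2\ell_c$ slots upward. For each block, take as children the groups chosen for its two halves.

For a given index, all $s_c$ types appear in the block's first half with probability at least $(2x)^{-s_c}$. These events are independent across indices, so some index succeeds with probability at least $1/2$. Choose it and accept one job of each type. If none succeeds, choose any index and accept nothing.

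The accepted jobs finish inside their blocks and do not conflict. This earns at least $M/4$ per slot.

*Online.* Call a job *old* in a slot if it is running and came from an earlier batch. The level-$c$ jobs accepted from one batch all belong to one group. There are three cases.

1. *An old level-$c$ job exists.* The group is then fixed. The expected value of its arrivals in this batch is $1/x$.

2. *No old level-$c$ job exists, but an old higher-level job does.* At most $2^M$ groups are eligible. The probability that one of them has at least $s_c/x$ types in this batch is at most $2^M(e/\ell_c)^{s_c/x}=o(1)$. Otherwise the accepted value is at most $\ell_c/x$. Acceptances of this kind at level $c$ are at least $\ell_c$ slots apart, so they earn at most $1/x$ per slot.

3. *No old job of level $c$ or higher exists.* Put $\beta=4\ln(4x)/\ln K$. The probability that any group has at least $\beta s_c$ types in this batch is at most
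$$(2x)^{2s_c}\,2^{s_c}\,K^{-\beta s_c/2}=2^{-s_c}=o(1).$$
Otherwise the accepted value is at most $\beta\ell_c$. Spread it over the second half of the run. As in Theorem 6(a), two acceptances of this kind never charge the same slot. All levels together thus earn at most $2\beta$ per slot.

One level earns at most $K$ from one batch, so the events of probability $o(1)$ contribute $o(1)$ per slot. The algorithm therefore earns at most
$$2M/x+2\beta+o(1)=O(\log\log K/\log K)$$
per slot. Comparing this with $M/4$ proves the theorem. ∎

## VII. Conclusion

Under known stationary Poisson arrivals, batching gives welfare guarantees that do not depend on the arrival rates, the demands or the number of resources. For single-container jobs, the optimal ratio is $\Theta(\log K)$ when $\Lambda$ is bounded, and $\Theta(\log^2K/\log\log K)$ when $\Lambda=K^{\Theta(1)}$. A second container without slack raises it to $\Theta(K)$. Letting the auction postpone jobs by a fixed fraction of their windows restores a bound of $O(\log(KJ)\log 2\Lambda)$.

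Three questions remain open: (i) the exact order for other values of $\Lambda$; (ii) whether slack that the benchmark may also use is enough for container graphs; and (iii) whether the plans can be sampled efficiently, given an offline solver.
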